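\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[defn]{Lemma}
\newtheorem{cor}[defn]{Corollary}
\newtheorem{prop}[defn]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\title[Model-independent bounds from options on $k$ dates]{Model-independent Bounds from Options on $k$ Dates:\\ A Cube-Root Law for Lipschitz Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many dates the traded options must involve before model-independent price bounds become tight. Let the asset be a $[0,1]$-valued martingale observed at $n$ dates, and let the prices of all options depending on at most $k$ dates be given. We prove that these prices determine the price of every payoff which is $1$-Lipschitz for the supremum norm up to an error $O((\log^2 n/k)^{1/3})$. The exponent $1/3$ is optimal in the worst case. For continuous $[0,1]$-valued martingales, monitored continuously, the worst-case error lies between $ck^{-1/3}$ and $Ck^{-1/3}(\log k)^{2/3}$. If jumps are allowed, the dependence on $n$ cannot be removed, even for the lookback option.

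\medskip
\noindent\textbf{Mathematics Subject Classification (2020)}\enspace 91G20, 60G42, 41A10

\noindent\textbf{JEL Classification}\enspace C61, G13
\end{abstract}

\maketitle

\section{Introduction}

Two models which agree on all vanilla options can disagree substantially on an exotic one. Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP13} identified the resulting interval of prices through a martingale transport problem, and showed that its endpoints are the optimal costs of semi-static sub- and superhedging. Such bounds are useful to the extent that they are narrow, and the numerical study in \cite{BHP13} finds them to be wide already for forward-start options.

The natural response is to calibrate to forward-start options as well, and more generally to options involving two, three or more dates. This raises the question where the process may stop. An option with daily monitoring depends on hundreds of dates. Is its price essentially fixed by options which involve only a few dates each?

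Without the martingale condition the answer is negative. The uniform distributions on the strings of even and of odd parity in $\{0,1\}^n$ have the same $(n-1)$-dimensional marginals, yet they are supported on sets at distance one. We show that absence of arbitrage changes this. For bounded martingales and Lipschitz payoffs, options on $O(\eps^{-3}\log^2n)$ dates always suffice for accuracy $\eps$. The power $\eps^{-3}$ cannot be improved, and some power of $\log n$ is needed.

\subsection{Setting}

Let $n\geq2$ and let $(S_t)_{t=1}^n$ be the coordinate process on $[0,1]^n$. Unbounded prices are treated in Corollary \ref{Unbounded}. A model is a probability measure $\Q$ under which $S$ is a martingale in its own filtration. A payoff $\Phi$ is called \emph{$1$-Lipschitz} if
$$|\Phi(x)-\Phi(y)|\leq\max_t|x_t-y_t|.$$
Fixed-strike Asian and lookback options are examples. The way in which $\Phi$ depends on the order and timing of price moves is not restricted.

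A \emph{$k$-date option} is a bounded Borel function of at most $k$ coordinates, and $\V_k$ denotes the space of finite sums of such options. Prescribing prices on $\V_k$ is the same as prescribing all $k$-dimensional marginals of $\Q$. The framework of \cite{BHP13} is the case $k=1$.

\subsection{Primal formulation}

Suppose that the prices on $\V_k$ come from some model $\Q_0$. Let $\M_k(\Q_0)$ be the set of all martingale measures which agree with $\Q_0$ on $\V_k$. The bounds for $\Phi$ are
$$P_k^-=\inf\{\E_\Q[\Phi]:\Q\in\M_k(\Q_0)\},\qquad P_k^+=\sup\{\E_\Q[\Phi]:\Q\in\M_k(\Q_0)\}.$$
We are interested in the largest possible width
$$w(n,k)=\sup\{P_k^+-P_k^-:\ \Q_0\mbox{ a martingale measure on }[0,1]^n,\ \Phi\mbox{ $1$-Lipschitz}\}.$$
By Kantorovich--Rubinstein duality, this is the largest $1$-Wasserstein distance, for the supremum norm, between two martingale measures with the same $k$-dimensional marginals.

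We define $w_c(k)$ in the same way on the space of \emph{continuous} paths from $[0,1]$ to $[0,1]$. Here $\Phi$ may depend on the entire path.

\subsection{Dual formulation}

A semi-static strategy now consists of a static position $u\in\V_k$ and a delta strategy. It pays
$$\Psi_{u,\Delta}(s_1,\ldots,s_n)=u(s_1,\ldots,s_n)+\sum_{t=1}^{n-1}\Delta_t(s_1,\ldots,s_t)(s_{t+1}-s_t)$$
and costs $\E_{\Q_0}[u]$. For continuous $\Phi$, the values $P_k^-$ and $P_k^+$ are the optimal costs of pathwise sub- and superhedging by such strategies. This is a standard variant of the duality in \cite{BHP13}, and the short argument is recalled in the Appendix. Our concern is the distance between the two values.

\subsection{Main results}

Throughout, $c$ and $C$ denote positive absolute constants.

\begin{thm}\label{Main}
Let $n\geq2$, $k\geq1$ and $L=\lceil\log_2n\rceil$. For every $1$-Lipschitz function $\Phi$ on $[0,1]^n$ there is a portfolio $G\in\V_k$ such that
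$$\E_\Q|\Phi-G|\leq70\,(L^2/k)^{1/3}$$
for every supermartingale measure $\Q$ on $[0,1]^n$. In particular,
$$w(n,k)\leq140\,(L^2/k)^{1/3}.$$
\end{thm}

The portfolio $G$ depends neither on the model nor on the market prices. For continuous paths the number of dates drops out altogether.

\begin{thm}\label{Continuous}
For all $k\geq2$,
$$c\,k^{-1/3}\leq w_c(k)\leq C\,k^{-1/3}(\log k)^{2/3}.$$
\end{thm}

In Theorem \ref{Main}, both the exponent and the presence of $n$ are unavoidable.

\begin{thm}\label{Sharp}
Let $k\geq2$.
\begin{enumerate}
\item[(i)] If $n\geq Ck^{4/3}$, then $w(n,k)\geq ck^{-1/3}$.
\item[(ii)] If $\log n\geq Ck^2\log k$, there are two martingale measures on $[0,1]^n$ with the same $k$-dimensional marginals whose prices for the lookback payoff $\max_tS_t$ differ by at least $c$.
\end{enumerate}
\end{thm}

Thus, for a small fixed accuracy and large $n$, the necessary order $k$ lies between constant multiples of $(\log n/\log\log n)^{1/2}$ and $\log^2n$. We do not determine the exact power of the logarithm, here or in Theorem \ref{Continuous}.

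One might have expected the exponent $1/2$, since a bounded martingale makes about $\eps^{-2}$ moves of size $\eps$. However, the times of these moves are unknown, and one must also certify that nothing happened in between. A path can repeat an excursion of size $\eps$ about $\eps^{-1}$ times before it becomes improbable. For this reason each certificate involves about $\eps^{-1}$ dates.

In terms of hedging, Theorem \ref{Main} reads as follows.

\begin{cor}\label{Hedging}
Let $\Q_0$ be a martingale measure on $[0,1]^n$, let $\Phi$ be $1$-Lipschitz and let $\eps>0$. There are semi-static strategies in $k$-date options with $\Psi^-\leq\Phi\leq\Psi^+$ on every path in $[0,1]^n$ whose costs differ by at most $140(L^2/k)^{1/3}+\eps$.
\end{cor}

Boundedness can be replaced by a moment condition, which is visible in the vanilla prices, at the expense of a smaller exponent.

\begin{cor}\label{Unbounded}
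Let $\Q,\Q'$ be martingale measures on $[0,\infty)^n$ with the same $k$-dimensional marginals, and assume $\E_\Q[S_n^p]\leq1$ for some $p>1$. Then every $1$-Lipschitz payoff satisfies
$$|\E_\Q[\Phi]-\E_{\Q'}[\Phi]|\leq\Big(140+\frac2{p-1}\Big)\Big(\frac{L^2}k\Big)^{\frac{p-1}{3p}}.$$
\end{cor}

These results concern exact prices and the worst case over all market data. We have not optimized the constants. The static positions can be very large, so we make no claim for markets with bid-ask spreads.

\subsection{Comparison with previous results}

The width of the bounds for forward-start options is examined further in \cite{BJLR}. Several authors narrow martingale transport bounds by adding information, such as variances of returns \cite{LS19}, time homogeneity \cite{EK}, intermediate marginals \cite{Se}, or further observed quantities \cite{CDLS}. We are not aware of an earlier estimate of the remaining width, in terms of $k$ and $n$, which holds for all market data and all Lipschitz payoffs.

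F\"ollmer, Wu and Yor \cite{FWY00} construct, for every $k$, non-Brownian processes with the $k$-dimensional marginals of Brownian motion, without imposing a martingale condition. Lyons, Nejad and Perez Arribas \cite{LNP} propose to span exotic options by signature payoffs, extending the idea of Breeden and Litzenberger \cite{BL78}. This is close in spirit to our question, because a signature term of level $m$ of a discrete path belongs to $\V_{2m}$. The approximation result behind their method is qualitative.

Our technique is closest to the polynomial method of complexity theory. Laws on $\{0,1\}^n$ with equal $k$-dimensional marginals are dual to polynomial approximations of degree $k$ \cite{BIVW16}. For the maximum, the critical order is $\sqrt n$ \cite{LN90,NS94}. We borrow this duality, the symmetrization argument of Minsky and Papert \cite{MP69}, and the idea of working with polynomials which may grow exponentially in the number of ones \cite{BKT}. Sampling a path after each move of a given size is standard in pathwise hedging, see \cite{DS14}. The new point is that, for martingales, such a sampling can be imitated by polynomials of low degree, and that the degree which is needed can be determined up to logarithms.

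\section{Polynomial Approximation}

We use two facts about polynomials of one variable, both proved in the Appendix. The first serves for the upper bounds and the second for the lower bounds.

\begin{lem}\label{Meixner}
For every integer $J\geq1$ and every $\Lambda\geq1$ there is a polynomial $p$ of degree at most $45\Lambda J$ with $p(0)=1$ and
$$4^{J+2}\sum_{l\geq1}|p(l)|\binom{l+J}Je^{-l/\Lambda}\leq e^{-J}.$$
\end{lem}

\begin{lem}\label{Extrapolation}
Let $g$ be a polynomial of degree at most $k$, where $k\geq1$, and let $\alpha>0$. For all complex $z$,
$$|g(z)|\leq\cosh\big(\pi\sqrt{|z|/\alpha}\big)\max_{0\leq i\leq k}e^{-i^2/(2k)}|g(\alpha i^2)|.$$
\end{lem}

We also use the Min-Max theorem \cite[Thm.~45.8]{St85}. Let $K$ be a compact convex subset of a locally convex space and let $T$ be a convex set. If $f:K\times T\to\R$ is continuous and convex in the first variable and concave in the second, then $\sup_T\inf_Kf=\inf_K\sup_Tf$.

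\medskip

We now describe the sampling procedure. Fix $\delta\in(0,1]$ and put
\begin{equation}\label{Radii}
\delta_0=\delta,\qquad\delta_{i+1}=\delta_i+\delta\,\delta_i^2,\qquad J=\lceil2\delta^{-2}\rceil\leq3\delta^{-2}.
\end{equation}
As long as $\delta_i\leq1$, we have $1/\delta_i-1/\delta_{i+1}=\delta/(1+\delta\delta_i)\geq\delta/2$. Since $J\delta/2\geq1/\delta_0$, it follows that $\delta_J>1$.

We adjoin independent uniform variables $U_1,\ldots,U_n$ on $[0,1]$, independent of $S$, and keep the notation $\Q$ for the product measure. Let $\F_t=\sigma(S_u,U_u:u\leq t)$.

\begin{defn}
An \emph{alarm system} is a family of $\{0,1\}$-valued Borel functions $e^i_{s,t}$, for $0\leq i\leq J$ and $1\leq s<t\leq n$, such that:
\begin{enumerate}
\item[(A1)] $e^i_{s,t}$ depends only on $S_s,S_u,S_t,U_t$, where $u=u(s,t)\in[s,t)$ is a deterministic date;
\item[(A2)] $e^i_{s,t}=1$ implies $|S_t-S_s|\geq\delta_i$.
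\end{enumerate}
Put $N^i_s=\sum_{t>s}e^i_{s,t}$. The system has \emph{scale} $\Lambda$ under $\Q$ if
\begin{enumerate}
\item[(A3)] $\Q(N_s^i\geq l\mid\F_s)\leq4e^{-l/\Lambda}$ for all $i,s$ and all integers $l\geq0$.
\end{enumerate}
\end{defn}

The \emph{skeleton} $\tau$ of an alarm system starts at $\tau_0=1$. Given $\tau_i\leq n$, let $\tau_{i+1}$ be the first $t>\tau_i$ with $e^i_{\tau_i,t}=1$. If there is none, put $\tau_{i+1}=n+1$ and $i_*=i$, and stop. By (A2), $i_*\leq J$. The \emph{escape event} $\mathcal E$ is the union of the events
$$\mathcal E_i=\{i\leq i_*\mbox{ and }|S_t-S_{\tau_i}|\geq2\delta_i\mbox{ for some }\tau_i<t<\tau_{i+1}\}.$$

\begin{prop}\label{Sampling}
Fix an alarm system, $\Lambda\geq1$, an integer $k\geq300\Lambda\delta^{-2}$ and a $1$-Lipschitz payoff $\Phi$. There is $G\in\V_k$ such that
$$\E_\Q|\Phi-G|\leq5\delta+\Q(\mathcal E)$$
for every supermartingale measure $\Q$ on $[0,1]^n$ under which the system has scale $\Lambda$.
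\end{prop}

\begin{proof}
After subtracting a constant we have $|\Phi|\leq1$. A \emph{chain} is a sequence $T=(t_0,\ldots,t_j)$ with $1=t_0<\ldots<t_j\leq n$ and $0\leq j\leq J$. We set $t_{j+1}=n+1$ and let $S^T$ be the path which equals $S_{t_i}$ on $[t_i,t_{i+1})$. Define
$$A_T=\prod_{i=0}^{j-1}e^i_{t_i,t_{i+1}},\qquad Z_T=\sum_{i=0}^j\ \sum_{t_i<t<t_{i+1}}e^i_{t_i,t}.$$
So $A_T=1$ means that every step of $T$ ends at an alarm, and $Z_T$ counts the alarms which $T$ skips. The skeleton is the only chain with $A_T=1$ and $Z_T=0$. With $p$ from Lemma \ref{Meixner}, put
$$\widetilde G=\sum_TA_T\,p(Z_T)\,\Phi(S^T),$$
and obtain $G$ by integrating out $U_1,\ldots,U_n$.

Expand $p(Z_T)$ into products of at most $45\Lambda J$ alarms. By (A1), each resulting term of $\widetilde G$ depends on the dates of $T$, on one more date for each factor of $A_T$, and on two more dates for each alarm in the product. In total these are at most $2J+1+90\Lambda J\leq93\Lambda J\leq k$ dates. Hence $G\in\V_k$.

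\medskip

We first compare $\widetilde G$ with $\Phi(S^\tau)$. Fix $j$ and integers $l_0,\ldots,l_j\geq0$ with sum $l$. At most one chain has $A_T=1$ and skips exactly $l_i$ alarms in its $i$-th gap for each $i$. Indeed, $t_{i+1}$ must be the $(l_i+1)$-th date $t$ with $e^i_{t_i,t}=1$. The dates so defined are stopping times, and the construction gets past stage $i$ only if $N^i_{t_i}\geq l_i$. By (A3) and successive conditioning, the chain exists with probability at most $4^{j+1}e^{-l/\Lambda}$. There are $\binom{l+j}j\leq\binom{l+J}J$ choices of $l_0,\ldots,l_j$. As $p(0)=1$, we obtain
\begin{equation}\label{False}
\E_\Q|\widetilde G-\Phi(S^\tau)|\leq\sum_{l\geq1}|p(l)|\sum_{j=0}^J4^{j+1}\binom{l+J}Je^{-l/\Lambda}\leq e^{-J}\leq\delta.
\end{equation}

Next we compare $\Phi(S^\tau)$ with $\Phi(S)$. The process $Y=1-S$ is a $[0,1]$-valued submartingale. For stopping times $\sigma\leq\sigma'\leq n$ it therefore satisfies $\E_\Q[(Y_{\sigma'}-Y_\sigma)^2]\leq\E_\Q[Y_{\sigma'}^2-Y_\sigma^2]$. We sum this over the times $\tau_i\wedge n$ and use \eqref{Radii} and (A2):
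$$\E_\Q[\delta_{i_*}]=\delta\,\E_\Q\Big[1+\sum_{i<i_*}\delta_i^2\Big]\leq\delta\,\E_\Q\Big[1+\sum_{i<i_*}(S_{\tau_{i+1}}-S_{\tau_i})^2\Big]\leq2\delta.$$
Outside $\mathcal E$ we have $\max_t|S_t-S^\tau_t|\leq2\delta_{i_*}$. Thus $\E_\Q|\Phi(S)-\Phi(S^\tau)|\leq4\delta+\Q(\mathcal E)$. Together with \eqref{False} and Jensen's inequality in $U$, this proves the claim.
\end{proof}

\section{Proof of Theorem \ref{Main}}

The obvious alarm rings whenever $|S_t-S_s|$ passes the level $\delta_i$. It can ring of the order of $n$ times, because the path may fluctuate near that level. We need each alarm to witness the crossing of a band of definite width, although it sees only three dates. To this end we arrange the dates in a tree of logarithmic depth and let the threshold grow with the depth.

\begin{proof}[Proof of Theorem \ref{Main}]
Put $\delta=(2400L^2/k)^{1/3}$, so that $5\delta\leq70(L^2/k)^{1/3}$. If $\delta>1$, a constant $G$ suffices. Assume $\delta\leq1$.

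For each $s$ we build a tree on $\{s,\ldots,n\}$. The root is the first date. The remaining dates are split into two intervals whose sizes differ by at most one. Their first dates are the children of the root, and we continue in the same way within each interval. The depth is at most $L$. Every vertex is the first date of the interval formed by itself and its descendants, and distinct vertices of equal depth have disjoint intervals.

Fix $i$ and put $\eta=\delta_i/L$ and $r_h=\delta_i+h\eta$ for $0\leq h\leq L$. Call a vertex $t$ of depth $h$ \emph{far} if $|S_t-S_s|\geq r_h$. Let $e^i_{s,t}=1$ if $t$ is far and its parent is not. Then (A1) and (A2) hold.

The root is not far, whereas every $t$ with $|S_t-S_s|\geq2\delta_i$ is. The branch from $s$ to such a $t$ therefore contains an alarm, at a date not later than $t$. Hence $\mathcal E=\emptyset$.

\medskip

It remains to check (A3), and we may assume $\delta_i\leq1$. For $1\leq h\leq L$, let $X_h^+$ be the number of upcrossings of $[S_s+r_{h-1},S_s+r_h]$ from date $s$ on. Let $X_h^-$ be the number of downcrossings of $[S_s-r_h,S_s-r_{h-1}]$. An alarm at depth $h$ implies one of these crossings within the interval of its parent. These intervals are disjoint, and each parent has at most two children. So
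\begin{equation}\label{Count}
N^i_s\leq2\sum_{h=1}^L(X_h^++X_h^-).
\end{equation}

We bound the crossings as in Dubins' inequality. Once a $[0,1]$-valued supermartingale is at or below $a$, the conditional probability that it later reaches $a+\eta\leq1$ is at most $a/(a+\eta)\leq e^{-\eta}$. Between two downcrossings there is an upcrossing. Hence
$$\Q(X_h^\pm\geq l\mid\F_s)\leq e^{-\eta(l-1)},\qquad l\geq1.$$
Conditionally on $\F_s$, the variable $X_h^\pm$ is thus stochastically dominated by $1+\xi/\eta$, where $\xi$ is standard exponential. It follows that $\E_\Q[e^{\eta X_h^\pm/2}\mid\F_s]\leq2e^{\eta/2}\leq4$. By \eqref{Count} and the convexity of the exponential function,
$$\E_\Q\big[e^{\eta N_s^i/(8L)}\,\big|\,\F_s\big]\leq4.$$
Since $\eta\geq\delta/L$, the system has scale $\Lambda=8L^2/\delta$ under every supermartingale measure. As $300\Lambda\delta^{-2}=k$, Proposition \ref{Sampling} gives the required $G$. Two measures with the same $k$-dimensional marginals assign the same price to $G$, which gives the bound on $w(n,k)$.
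\end{proof}

\begin{proof}[Proof of Corollary \ref{Unbounded}]
Let $\eps=(L^2/k)^{1/3}$ and $R>0$. Under both measures $(S\wedge R)/R$ is a $[0,1]$-valued supermartingale, and its two laws have the same $k$-dimensional marginals. By Theorem \ref{Main}, the two prices of $\Phi(S\wedge R)$ differ by at most $140R\eps$. Under either measure, Doob's maximal inequality gives
$$\E|\Phi(S)-\Phi(S\wedge R)|\leq\E\big[(\max_tS_t-R)^+\big]\leq\int_R^\infty y^{-p}\,dy=\frac{R^{1-p}}{p-1}.$$
Now take $R=\eps^{-1/p}$.
\end{proof}

\section{Further analysis: continuous paths and sharpness}

We first prove the upper bound for continuous martingales. Then we give a general method for producing models with equal $k$-dimensional marginals and apply it in two examples.

\subsection{Continuous martingales}

Here we replace the tree by alarms which ring at random, at a rate given by the local time at a few levels.

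\begin{proof}[Proof of the upper bound in Theorem \ref{Continuous}]
Put $M=\lceil\log_2k\rceil+1$ and $\delta=(2100M^2/k)^{1/3}$. We show $w_c(k)\leq12\delta$, and may assume $\delta\leq1$. Let $\Q$ be a continuous martingale measure, and let $S_1,\ldots,S_n$ be the values of the path on the equidistant grid from time $0$ to time $1$.

Fix $i$ and $s$. Put $\eta=\delta_i/M$ and $b_h=\delta_i+h\eta$ for $0\leq h\leq M$. We say that a level $b$ is \emph{crossed} at $t$ if $S_{t-1}\wedge S_t\leq b<S_{t-1}\vee S_t$. The discrete Tanaka formula reads
\begin{equation}\label{Tanaka}
(S_t-b)^+-(S_{t-1}-b)^+=\1_{\{S_{t-1}>b\}}(S_t-S_{t-1})+|S_t-b|\,\1_{\{b\text{ crossed at }t\}}.
\end{equation}
Let $O_t$ be the sum of the last term over the levels $b=S_s\pm b_h$, $1\leq h\leq M-1$. Define
$$e^i_{s,t}=\1\{|S_t-S_s|\geq\delta_i,\ \eta U_t<O_t\}.$$
This is an alarm system. By \eqref{Tanaka}, the conditional expectation of the number of alarms after any stopping time $\sigma\geq s$ is at most $2M/\eta\leq2M^2/\delta$. With $m=\lceil2eM^2/\delta\rceil$, the conditional probability of $m$ further alarms is therefore at most $1/e$. Iterating gives $\Q(N^i_s\geq l\mid\F_s)\leq e^{-\lfloor l/m\rfloor}$. So the system has scale $\Lambda=7M^2/\delta$, and $300\Lambda\delta^{-2}=k$.

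\medskip

We turn to the escape probability. Call a step \emph{big} if $|S_t-S_{t-1}|>\delta/M$, and let $H$ be the event that a big step occurs. By continuity of the paths, $\Q(H)\to0$ as $n\to\infty$. Fix $i$ with $\delta_i\leq1$; for other $i$ the event $\mathcal E_i$ is empty.

Let $\varphi$ be the even, convex, piecewise linear function with kinks at $\pm b_1,\ldots,\pm b_{M-1}$ such that $\varphi=1$ on $[-b_1,b_1]$ and $\varphi(b_h)=2^{h-1}$ for $1\leq h\leq M$. At a kink $\pm b_h$ its slope increases by $\varphi(b_{h-1})/\eta$. On $\{i\leq i_*\}$ take $s=\tau_i$ and put $Y_t=S_t-S_s$ and
$$T_t=\varphi(Y_{t-1})+\varphi'_-(Y_{t-1})(Y_t-Y_{t-1}),\qquad t>s.$$
Then $|T_t|\leq K$ for a constant $K$ depending only on $\delta$ and $M$. If the step at $t$ is not big, we claim that
\begin{equation}\label{Killing}
\varphi(Y_t)\,\Q(e^i_{s,t}=0\mid\F_{t-1},S_t)\leq T_t.
\end{equation}
Such a step crosses at most one kink. If it crosses none, then $\varphi(Y_t)=T_t$. If it crosses $\pm b_h$, then $O_t\leq\eta$ and $|Y_t|\geq b_{h-1}\geq\delta_i$. The alarm then has probability $O_t/\eta$, and \eqref{Tanaka} gives
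$$\varphi(Y_t)(1-O_t/\eta)\leq\varphi(Y_t)-\varphi(b_{h-1})O_t/\eta=T_t.$$

Let $I_t$ be the indicator that $(s,t]$ contains neither an alarm nor a big step. By \eqref{Killing} and the martingale property,
$$\E_\Q[I_t\varphi(Y_t)\mid\F_{t-1}]\leq I_{t-1}\varphi(Y_{t-1})+KI_{t-1}\Q(\mbox{big step at }t\mid\F_{t-1}).$$
The events $\{I_{t-1}=1,\mbox{ big step at }t\}$ are disjoint subsets of $H$. Stopping when $|Y_t|\geq2\delta_i=b_M$ for the first time, we find $2^{M-1}\Q(\mathcal E_i\setminus H)\leq1+K\Q(H)$. Consequently
$$\limsup_{n\to\infty}\Q(\mathcal E)\leq J2^{1-M}\leq3\delta^{-2}/k\leq\delta.$$

Finally, let $\Q,\Q'$ have the same $k$-dimensional marginals and let $\Phi$ be $1$-Lipschitz. Let $\Phi_n$ be $\Phi$ evaluated at the linear interpolation of $S_1,\ldots,S_n$. Then $\Phi_n$ is $1$-Lipschitz and converges boundedly to $\Phi$. Applying Proposition \ref{Sampling} to $\Phi_n$ and letting $n\to\infty$ gives $|\E_\Q[\Phi]-\E_{\Q'}[\Phi]|\leq12\delta$.
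\end{proof}

\subsection{Models with equal $k$-dimensional marginals}

Consider $[0,1]$-valued paths $\omega$, either discrete or continuous, and write $x$ for the terminal value. We append one more period. In it the price either \emph{stays} at $x$, or it \emph{settles}, that is, moves to $1$ with probability $x$ and to $0$ otherwise.

In continuous time, settling is done by a Brownian motion run until it leaves $(0,1)$. Here and below, a stopped Brownian motion is fitted into one period by a fixed deterministic time change.

For a bounded payoff $\Phi$ on the extended paths, put
$$f_\Phi(\omega)=\E[\Phi\mid\omega,\mbox{ stay}]-\E[\Phi\mid\omega,\mbox{ settle}].$$

\begin{lem}\label{Transfer}
Let $\rho_1,\ldots,\rho_N$ be martingale measures on the original paths, and put $\|g\|=\max_i\E_{\rho_i}|g|$. There are martingale measures $\Q^\pm$ on the extended paths with the same $k$-dimensional marginals and
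$$\E_{\Q^+}[\Phi]-\E_{\Q^-}[\Phi]=\inf_{q\in\V_k}\|f_\Phi-q\|.$$
\end{lem}

\begin{proof}
Call the infimum $a$. Apply the Min-Max theorem to $(\rho,q)\mapsto-\E_\rho|f_\Phi-q|$, where $\rho$ ranges over the mixtures of the $\rho_i$. By compactness and semi-continuity, there is a mixture $\rho$ such that $f_\Phi$ has distance $a$ from $\V_k$ in $L^1(\rho)$. The Hahn--Banach theorem gives a function $h$ with $|h|\leq1$, $\E_\rho[hf_\Phi]=a$ and $\E_\rho[hq]=0$ for all $q\in\V_k$.

Under $\Q^\pm$, draw $\omega$ from $\rho$, stay with probability $(1\pm h(\omega))/2$, and settle otherwise. Both are martingale measures, and $\E_{\Q^+}[g]-\E_{\Q^-}[g]=\E_\rho[hf_g]$ for every bounded $g$. Let $g$ be a $k$-date option. If none of its dates is new, then $f_g=0$. Otherwise $f_g$ depends on $x$ and on at most $k-1$ further coordinates. In both cases $f_g\in\V_k$.
\end{proof}

\subsection{Optimality of the exponent}

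The payoff in our first example is a sign which depends on the times of many small spikes of the path. We hide these spikes among additional ones. A path with many spikes can be read in many ways, and the corresponding signs nearly cancel.

\begin{proof}[Proof of Theorem \ref{Sharp}(i) and of the lower bound in Theorem \ref{Continuous}]
Put
$$\lambda_0=2^{48},\qquad j=\lceil\lambda_0^3k^{2/3}\rceil,\qquad\delta=\frac1{10\sqrt j},\qquad\alpha=\frac1{18\delta jk}.$$
Since $18\lambda_0k\leq j^{3/2}$ and $j\geq\lambda_0^3$, we have
\begin{equation}\label{Parameters}
\lambda_0+\alpha k^2\leq j,\qquad\pi\sqrt{\lambda_0/\alpha}\leq j,\qquad9\delta j\lambda_0\leq j/10.
\end{equation}
We work with continuous paths starting at $1/2$. Time is divided into $j$ blocks, each block into $j$ slots, and each slot into two unit periods. If a block begins at a price outside $[1/4,3/4]$, the price remains constant from then on.

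\medskip

\emph{Two kinds of moves.} Let $x\in[1/4,3/4]$ be the price at the beginning of a slot. In an \emph{attempt}, we run Brownian motion in the first period until it leaves $(0,x+\delta)$. If it arrives at $x+\delta$, we run it in the second period until it leaves $(x,1)$. The values $0$ and $1$ are absorbing. If the price is back at $x$, we call the path in this slot a \emph{spike}. This has probability
$$a_x=\frac x{x+\delta}\cdot\frac{1-x-\delta}{1-x}\geq1-8\delta.$$
Let $\kappa_x$ be the conditional law of the spike.

A \emph{free move} is defined likewise, with the intervals $(x-\delta,x+\delta)$ and $(x,x+2\delta)$; after hitting $x-\delta$ it stays there. It ends at $x-\delta$, $x$, $x+2\delta$ with probabilities $1/2$, $1/4$, $1/4$. We call the spikes which a free move can produce \emph{small}. On the set of small spikes, the law of a free move equals $a_x\kappa_x$.

\medskip

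\emph{The payoff.} Under the martingale measure $\rho_*$, each block contains one free move, in a uniformly chosen slot. Let $B$ be the set of blocks in which this move is a spike, and let $r=(r_i)_{i\in B}$ list the slots of these spikes. Call a path \emph{good} if $|B|\geq j/8$ and all blocks end in $[1/4,3/4]$. A free move has variance $3\delta^2/2$. By the inequalities of Kolmogorov and Chebyshev,
$$\rho_*(\mbox{good})\geq1-24j\delta^2-12/j\geq2/3.$$

Choose signs $\sigma(B,r)=\pm1$ such that
\begin{equation}\label{Signs}
\Big|\sum_{r\in\prod_{i\in B}A_i}\sigma(B,r)\Big|\leq2j\prod_{i\in B}|A_i|^{1/2}
\end{equation}
for all $B$ and all non-empty sets of slots $A_i\subseteq\{1,\ldots,j\}$, $i\in B$. Such signs exist: there are at most $2^{j^2}$ conditions, and by Hoeffding's inequality independent fair signs violate each with probability at most $2e^{-2j^2}$.

On the paths produced by $\rho_*$, let $F=\sigma(B,r)$ if the path is good and $F=0$ otherwise. This is a function of the prices at integer times, which lie in $1/2+\delta\mathbb Z$, so it is $(2/\delta)$-Lipschitz. Extend it to a $[-1,1]$-valued $(2/\delta)$-Lipschitz function of the prices at integer times. With $y$ the price after the appended period, put $\Phi=F\cdot y(1-y)$. Then $\delta\Phi$ is $1$-Lipschitz. Moreover $f_\Phi=F\cdot x(1-x)$, where $x$ is the terminal value, so that
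\begin{equation}\label{Correlation}
|f_\Phi|\leq\tfrac14,\qquad\E_{\rho_*}[Ff_\Phi]\geq\tfrac23\cdot\tfrac3{16}=\tfrac18.
\end{equation}

\medskip

\emph{Additional spikes.} Let $0\leq\lambda\leq j$ and draw $\omega$ from $\rho_*$. In each unused slot of each block in $B$, insert independently with probability $\lambda/j$ a spike with law $\kappa_x$, where $x$ is the initial price of the block. Call the result $\omega^\lambda$, and define a signed measure by
$$\nu_\lambda(g)=\E[F(\omega)g(\omega^\lambda)].$$
A $k$-date option sees at most $k$ slots. Hence, for $q\in\V_k$, the function $\lambda\mapsto\nu_\lambda(q)$ is a polynomial of degree at most $k$.

We claim that for $\lambda_0\leq\lambda\leq j$ there is a martingale measure $\rho_\lambda$ with
\begin{equation}\label{Domination}
|\nu_\lambda(g)|\leq2j\,4^{-j}e^{9\delta j\lambda}\,\E_{\rho_\lambda}|g|\qquad\mbox{for all bounded }g.
\end{equation}
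Let $\pi_x$ be the law of a block in which each slot independently contains a $\kappa_x$-spike with probability $\lambda/j$, and is flat otherwise. Let $N$ be the number of its spikes and $A$ the set of slots with a small spike. Consider a block of $\omega^\lambda$, on the event that its free move is in slot $r_i$ and is a spike. The resulting sub-probability law has density
$$\frac1j\cdot\frac{a_x}{\lambda/j}\,\1_{\{r_i\in A\}}=\frac{a_x}\lambda\,\1_{\{r_i\in A\}}$$
with respect to $\pi_x$.

Now fix $B$ with $|B|\geq j/8$ and sum over $r$. Goodness depends only on $B$ and on the prices at the ends of the blocks, so \eqref{Signs} applies. It shows that the part of $\nu_\lambda$ belonging to $B$ is dominated in absolute value by $2j$ times the following measure: use $\lambda^{-1}\sqrt N\,\pi_x$ in the blocks of $B$, use a free move in a uniform slot in the other blocks, and keep only the paths whose blocks all end in $[1/4,3/4]$.

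The variable $N$ is binomial with mean $\lambda$, and $(1-8\delta)^{-2}\leq1+18\delta$. The Cauchy--Schwarz inequality gives
$$\theta:=\lambda^{-1}\E\big[\sqrt N(1-8\delta)^{-N}\big]\leq\lambda^{-1/2}e^{9\delta\lambda}.$$
Choose a set of slots according to its probability under $\pi_x$, reweighted by the factor $\theta^{-1}\lambda^{-1}\sqrt N(1-8\delta)^{-N}$. Make attempts in these slots until one fails. This defines a martingale law $m_x$ for the block. All attempts succeed with probability at least $(1-8\delta)^N$, so $\lambda^{-1}\sqrt N\,\pi_x\leq\theta m_x$.

The part belonging to $B$ is thus dominated by $2j\theta^{|B|}$ times a martingale measure. Here $\theta^{|B|}\leq\lambda_0^{-j/16}e^{9\delta j\lambda}=8^{-j}e^{9\delta j\lambda}$. Averaging these martingale measures over the at most $2^j$ sets $B$ proves \eqref{Domination}.

\medskip

\emph{Conclusion.} Define $\|\cdot\|$ by means of $\rho_*$ and the measures $\rho_{\lambda_0+\alpha i^2}$, $0\leq i\leq k$. For $q\in\V_k$, apply Lemma \ref{Extrapolation} to $g(z)=\nu_{\lambda_0+z}(q)$ at $z=-\lambda_0$. Since $9\delta j\alpha=1/(2k)$, the estimates \eqref{Parameters} and \eqref{Domination} yield
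$$|\E_{\rho_*}[Fq]|=|\nu_0(q)|\leq e^j\cdot2j\,4^{-j}e^{j/10}\|q\|\leq\tfrac14\|q\|.$$
By \eqref{Correlation},
$$\tfrac18\leq\|f_\Phi-q\|+\tfrac14\|q\|\leq\tfrac54\|f_\Phi-q\|+\tfrac1{16},$$
so $\|f_\Phi-q\|\geq1/20$. Lemma \ref{Transfer} gives two continuous martingale measures with equal $k$-dimensional marginals whose prices for $\delta\Phi$ differ by at least $\delta/20\geq ck^{-1/3}$.

Rescaling time proves the lower bound in Theorem \ref{Continuous}. Restricting to the $2j^2+2\leq Ck^{4/3}$ integer times proves Theorem \ref{Sharp}(i); for larger $n$ we continue the paths as constants.
\end{proof}

\subsection{Non-existence of a uniform rate in the presence of jumps}

Our second example is a martingale which moves down in tiny steps and occasionally jumps up. Its excursions form a critical branching process, as for the workload of a queue. We replace the random number of offspring by exactly one, generation after generation. This raises the maximum by a fixed amount. Because the mean number of offspring hardly changes, a $k$-date option notices each replacement essentially only to second order.

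\begin{proof}[Proof of Theorem \ref{Sharp}(ii)]
Let $A$ be a large absolute integer, to be fixed at the end, and put
$$\alpha=Ak,\qquad d=50k\alpha,\qquad m=\alpha k^2,\qquad\eta=1/(8d).$$

\emph{Descents.} Let $T_0=0$ and $T_r=m(1+T_{r-1})$. A \emph{descent of rank} $r\geq1$ is a path of $T_r$ periods which consists of $m$ slots of equal length. In the first period of each slot one of two things happens.
\begin{itemize}
\item The price falls by $\eta/m$ and stays constant for the rest of the slot.
\item The price rises by $\eta-\eta/m$, which we call a \emph{birth}. The rest of the slot is filled by a descent of rank $r-1$, called a \emph{child}.
\end{itemize}
There are no descents of rank $0$, so a descent of rank $1$ has no births. By induction, every slot lowers the price by $\eta/m$ and every descent lowers it by $\eta$. In particular, the content of a slot does not affect the prices outside it.

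Let births occur independently with probability $1/m$, and freeze the price forever if one occurs at rank $1$. This defines a martingale. Let $b_r$ be the probability that it fails to complete a descent of rank $r$, and let $D_r$ be its law conditionally on completion. Then $b_0=1$ and, by the Bonferroni inequalities,
$$b_{r+1}=1-(1-b_r/m)^m\leq b_r-b_r^2/4+b_r^3/6\leq b_r-b_r^2/12.$$
Hence $1/b_{r+1}\geq1/b_r+1/12$, and so $b_r\leq12/r$.

Under $D_{r+1}$, where $r\geq1$, the slots are independent and each child has law $D_r$. The number of children is binomial, with mean
\begin{equation}\label{Mean}
\frac{1-b_r}{1-b_r/m}\in[1-12/r,\,1].
\end{equation}

\medskip

\emph{Interpolating measures.} We consider descents of rank $2d$ which start at $1/2$. They remain in $[1/2-\eta,3/4]$. For $0\leq h\leq d$ define a probability measure $H_h$ as follows. The initial descent has exactly one child, in a uniformly chosen slot. So has this child, and so on for $h$ generations. The descent of rank $2d-h$ reached in this way, the \emph{top descent}, has law $D_{2d-h}$.

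For $h<d$ and $0\leq\xi\leq m$, let $H_{h,\xi}$ be $H_h$ conditioned on the top descent having $\xi$ children. Then $H_{h,1}=H_{h+1}$, and $H_h$ is a binomial mixture of the measures $H_{h,\xi}$.

There are martingale measures $\rho_{h,\xi}$ with
\begin{equation}\label{Cheap}
H_{h,\xi}\leq e^{1+25\xi/d}\rho_{h,\xi}.
\end{equation}
To construct them, draw in advance the birth slots of the $h+1$ descents from the initial one to the top one. Outside the $\xi$ children of the top descent, all increments are now prescribed, and their absolute values sum to at most $(2h+1+\xi)\eta$. Carry out a prescribed step from $z$ to $z'$ by a martingale step which goes either to $z'$ or to the endpoint of $[0,1]$ in the opposite direction, where the price is frozen. As $z,z'\in[1/4,3/4]$, the step arrives at $z'$ with probability at least $e^{-4|z'-z|}$. Run each of the $\xi$ children as the martingale described above. Its rank is at least $d$, so it is completed with probability at least $1-12/d\geq e^{-24/d}$. Multiplying these bounds gives \eqref{Cheap}.

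In addition, $H_0\leq2\rho_*$, where $\rho_*$ is the law of the martingale used to define $D_{2d}$. We define $\|\cdot\|$ by means of $\rho_*$ and all the $\rho_{h,\xi}$. Since $H_d=H_{d-1,1}$, we have
\begin{equation}\label{Bounded}
|\E_{H_d}[g]-\E_{H_0}[g]|\leq(e^2+2)\|g\|\leq10\|g\|\qquad\mbox{for all bounded }g.
\end{equation}

\medskip

\emph{Options on $k$ dates.} Let $q\in\V_k$ and $h<d$. We claim that $g_h(\xi)=\E_{H_{h,\xi}}[q]$ is a polynomial in $\xi$ of degree at most $k$. Condition on the position of the top descent and on the birth indicators of its $m$ slots. The expectation of a $k$-date option then depends on at most $k$ indicators, and is a multilinear polynomial in them. Given $\xi$, a product of $l$ distinct indicators has expectation $\binom\xi l/\binom ml$. This proves the claim.

The points $\alpha i^2$, $0\leq i\leq k$, are integers in $[0,m]$, and $25\alpha/d=1/(2k)$. By \eqref{Cheap} and Lemma \ref{Extrapolation},
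$$|g_h(z)|\leq e\,\|q\|\cosh\big(\pi\sqrt{|z|/\alpha}\big).$$
Cauchy's estimate on circles of radius $\alpha$ gives, for real $y\geq0$,
$$|g_h'(y)|\leq C\alpha^{-1}e^y\|q\|,\qquad|g_h''(y)|\leq C\alpha^{-2}e^y\|q\|.$$
Let $\xi$ be the number of children of the top descent under $H_h$. By \eqref{Mean}, $|\E[\xi]-1|\leq12/d$. As $\xi$ is binomial with mean at most $1$, also $\E[(\xi-1)^2e^\xi]\leq C$. Taylor's formula at the point $1$ now yields
$$|\E_{H_h}[q]-\E_{H_{h+1}}[q]|=|\E[g_h(\xi)]-g_h(1)|\leq C\Big(\frac1{\alpha d}+\frac1{\alpha^2}\Big)\|q\|.$$
We sum over $h<d$ and use $d/\alpha^2=50/A$. With $C$ independent of $A$ and $k$,
\begin{equation}\label{Blind}
|\E_{H_d}[q]-\E_{H_0}[q]|\leq CA^{-1}\|q\|.
\end{equation}

\medskip

\emph{The lookback option.} Let $\Phi$ be the maximum of the extended path and $S^*$ the maximum of the original path. Then $f_\Phi=x(S^*-1)$, so $|f_\Phi|\leq1$. Under $H_0$ and $H_d$ the terminal value is $x=1/2-\eta\geq3/8$.

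A child born in slot $a$ starts $\eta(1-a/m)$ above the starting price of its parent. For a uniform slot this has mean at least $\eta/4$. Thus
$$\E_{H_d}[S^*]\geq\tfrac12+\tfrac{d\eta}4=\tfrac12+\tfrac1{32}.$$
Under $\rho_*$, the martingale $S-1/2+\eta$ is non-negative and starts at $\eta$. Doob's maximal inequality and $H_0\leq2\rho_*$ give
$$\E_{H_0}[S^*]\leq\tfrac12+2\eta\log(1/\eta).$$

Fix $A$ so large that $2\eta\log(1/\eta)\leq1/64$ for all $k$, and that $CA^{-1}\leq1/400$ in \eqref{Blind}. By \eqref{Bounded} and \eqref{Blind}, every $q\in\V_k$ satisfies
$$\tfrac1{200}\leq\E_{H_d}[f_\Phi]-\E_{H_0}[f_\Phi]\leq10\|f_\Phi-q\|+\tfrac1{400}\|q\|\leq11\|f_\Phi-q\|+\tfrac1{400}.$$
Lemma \ref{Transfer} gives the two martingale measures, with a price difference of at least $1/4400$. They use $T_{2d}+2\leq(2m)^{2d}+2\leq\exp(Ck^2\log k)$ dates. For larger $n$ we continue the paths as constants.
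\end{proof}

\section*{Summary}

For a $[0,1]$-valued martingale observed at $n$ dates, the prices of options on $O(\eps^{-3}\log^2n)$ dates determine the price of every $1$-Lipschitz payoff up to $\eps$. The payoff can then be enclosed pathwise between two semi-static strategies whose costs are correspondingly close.

\medskip

The power $\eps^{-3}$ is optimal in the worst case. For continuous martingales it suffices, up to logarithms of $\eps$, regardless of the number of dates. For martingales with jumps, no fixed order $k$ makes the bounds for the lookback option uniformly narrow.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{Meixner}]
Put $\gamma=e^{-1/\Lambda}$, $\beta=2J+3$ and $v(l)=\binom{l+\beta-1}l\gamma^l$. Then $\mu(l)=(1-\gamma)^\beta v(l)$ is a probability distribution on the non-negative integers. The Meixner polynomials $M_a$ have degree $a$ and satisfy
$$M_a(0)=1,\qquad\sum_{l\geq0}v(l)M_a(l)M_b(l)=\1_{\{a=b\}}/\mu(a),$$
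see \cite[Section 9.10]{KLS10}. Let $D=\lceil44\Lambda J\rceil$ and
$$\Sigma=\sum_{a\leq D}\mu(a),\qquad p=\Sigma^{-1}\sum_{a\leq D}\mu(a)M_a.$$
Then $p(0)=1$ and $\sum_{l\geq0}v(l)p(l)^2=1/\Sigma$. Moreover
$$1-\Sigma\leq\gamma^{D/2}\sum_{a\geq0}\mu(a)\gamma^{-a/2}=\gamma^{D/2}(1+\sqrt\gamma)^\beta\leq2^{2J+3}e^{-22J}\leq\tfrac12.$$
As $v(0)=1$, we get $\sum_{l\geq1}v(l)p(l)^2\leq2^{2J+4}e^{-22J}$. On the other hand,
$$\frac{\binom{l+J}J^2\gamma^{2l}}{v(l)}\leq\frac{(2J+2)!}{(J!)^2}\cdot\frac{\big((l+1)\cdots(l+J)\big)^2}{(l+1)\cdots(l+2J+2)}\leq\frac{4^{2J+2}}{(l+1)^2}.$$
By the Cauchy--Schwarz inequality, the expression in the lemma is at most
$$4^{J+2}\cdot2^{J+2}e^{-11J}\cdot4^{J+1}\leq2^{13J}e^{-11J}\leq e^{-J}.$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{Extrapolation}]
We may assume $\zeta=|z|/\alpha>0$. Lagrange interpolation gives $g(z)=\sum_{i=0}^kg(\alpha i^2)\ell_i(z)$, where $\ell_i(z)=\prod_{l\neq i}(z/\alpha-l^2)/(i^2-l^2)$ and $l$ runs from $0$ to $k$. Put
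$$W=\prod_{l\geq1}(1+\zeta/l^2)=\frac{\sinh(\pi\sqrt\zeta)}{\pi\sqrt\zeta}.$$
Then $|\ell_0(z)|\leq W$. For $i\geq1$ we have $\prod_{l\neq i}|i^2-l^2|=(k-i)!\,(k+i)!/2$ and
$$\frac{(k!)^2}{(k-i)!\,(k+i)!}=\prod_{r=1}^i\Big(1-\frac i{k+r}\Big)\leq e^{-i^2/(2k)}.$$
Therefore $|\ell_i(z)|\leq\frac{2\zeta}{i^2+\zeta}\,e^{-i^2/(2k)}\,W$. The claim follows from
$$1+\sum_{i\geq1}\frac{2\zeta}{i^2+\zeta}=\pi\sqrt\zeta\,\coth(\pi\sqrt\zeta).$$
\end{proof}

\begin{proof}[Proof of Corollary \ref{Hedging}]
We use the Min-Max theorem, as in \cite{BHP13}. Let $K$ be the set of all probability measures on $[0,1]^n$. Let $T$ consist of the pairs $(u,\Delta)$ in which $u$ is a sum of continuous $k$-date options and each $\Delta_t$ is continuous. Put
$$f(\pi,(u,\Delta))=\E_{\Q_0}[u]+\int(\Phi-\Psi_{u,\Delta})\,d\pi.$$
The infimum over $\pi$ is the cost of the subhedge obtained by adding the constant $\min(\Phi-\Psi_{u,\Delta})$ to $u$. The supremum over $(u,\Delta)$ equals $\int\Phi\,d\pi$ if $\pi\in\M_k(\Q_0)$, and is infinite otherwise. Hence the optimal cost of subhedging is $P_k^-$. Passing to $-\Phi$ shows that the optimal cost of superhedging is $P_k^+$. It remains to apply Theorem \ref{Main}.
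\end{proof}

\begin{thebibliography}{BIVW16}

\bibitem[BJLR]{BJLR} S.~Badikov, A.~Jacquier, D.~Q.~Liu and P.~Roome. No-arbitrage bounds for the forward smile given marginals. arXiv:1603.06389.

\bibitem[BHP13]{BHP13} M.~Beiglb\"ock, P.~Henry-Labord\`ere and F.~Penkner. Model-independent bounds for option prices: a mass transport approach. \emph{Finance Stoch.}, 17:477--501, 2013.

\bibitem[BIVW16]{BIVW16} A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology -- CRYPTO 2016}. Springer, 2016.

\bibitem[BL78]{BL78} D.~Breeden and R.~Litzenberger. Prices of state-contingent claims implicit in option prices. \emph{J. Business}, 51:621--651, 1978.

\bibitem[BKT]{BKT} M.~Bun, R.~Kothari and J.~Thaler. The polynomial method strikes back: tight quantum query bounds via dual polynomials. arXiv:1710.09079.

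\bibitem[CDLS]{CDLS} C.~Che, P.~Das, T.~Lim and Y.~Sun. Observable-augmented martingale optimal transport for robust pricing and hedging of multi-asset exotics. arXiv:2612.02887.

\bibitem[DS14]{DS14} Y.~Dolinsky and H.~M.~Soner. Martingale optimal transport and robust hedging in continuous time. \emph{Probab. Theory Related Fields}, 160:391--427, 2014.

\bibitem[EK]{EK} S.~Eckstein and M.~Kupper. Martingale transport with homogeneous stock movements. arXiv:1908.10242.

\bibitem[FWY00]{FWY00} H.~F\"ollmer, C.-T.~Wu and M.~Yor. On weak Brownian motions of arbitrary order. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:447--487, 2000.

\bibitem[KLS10]{KLS10} R.~Koekoek, P.~Lesky and R.~Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.

\bibitem[LN90]{LN90} N.~Linial and N.~Nisan. Approximate inclusion-exclusion. \emph{Combinatorica}, 10:349--365, 1990.

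\bibitem[LS19]{LS19} E.~L\"utkebohmert and J.~Sester. Tightening robust price bounds for exotic derivatives. \emph{Quant. Finance}, 19:1797--1815, 2019.

\bibitem[LNP]{LNP} T.~Lyons, S.~Nejad and I.~Perez Arribas. Nonparametric pricing and hedging of exotic derivatives. arXiv:1905.00711.

\bibitem[MP69]{MP69} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem[NS94]{NS94} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4:301--313, 1994.

\bibitem[Se]{Se} J.~Sester. On intermediate marginals in martingale optimal transportation. arXiv:2307.09710.

\bibitem[St85]{St85} H.~Strasser. \emph{Mathematical Theory of Statistics}. De Gruyter, 1985.

\end{thebibliography}

\end{document}
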